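# The Cost of Base Learner Calls in Multi-Class Deep Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning bound for multi-class deep boosting charges each base family only in proportion to its mixture weight, but the algorithms search every family at every round. We prove lower bounds showing how much of this search can be saved. The bounds are worst-case over the families. They apply to boosters that output linear combinations, when the sample size $m$ is at least the number of classes and a fixed power of the budget.

Suppose that family $k$ has known weight $w_k$, that searching it costs $\kappa_k$, and that the total budget is $K$. The margin that a randomized booster needs to fit the sample is of exact order $\sum_k w_k\min\{1,\sqrt{\kappa_k\log m/K}\}$. For deterministic boosters we prove a second lower bound. A new algorithm matches the two bounds up to one logarithmic factor in general, and up to constants for equal weights and costs. In that case, with $p$ families and a small margin $\rho$, the optimal number of searches is $\Theta(\rho^{-2}\log m)$ with randomization and $\Theta((\rho^{-2}+p/\rho)\log m)$ without it. The MDeepBoost algorithms need $\Omega(p\rho^{-2}\log m)$.

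## 1 Introduction

Deep boosting [Cortes et al., 2014] combines hypotheses from families $H_1,\dots,H_p$ of different complexities. Kuznetsov, Mohri and Syed [2014] extended it to $c$ classes. If an ensemble puts total weight $w_k$ on $H_k$, the complexity term of their margin bound is proportional to $\sum_k w_k\mathfrak R_m(\Pi_1(H_k))/\rho$. A rich family is therefore statistically cheap when its weight is small.

Their MDeepBoost algorithms make no such saving in computation. A round of coordinate descent finds the best hypothesis of every family and keeps only one of them. For rich families this search is expensive: even finding a weakly correlated decision tree is intractable under standard assumptions [Koch et al., 2024]. Their convergence theorem is asymptotic and does not say how many searches are needed.

How often must each family be searched? For a single family, the classical answer is $\Theta(\rho^{-2}\log m)$ [Freund, 1995, Klein and Young, 2015]. That count does not distinguish cheap families from expensive ones. It also misses a difficulty that arises only with several families. A booster that searches them one at a time can always be searching the wrong one.

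We give two lower bounds (Section 3) and two algorithms (Section 4). The table shows the resulting costs, up to constants and under the conditions of Section 2. The lower bounds in its last column assume that the budget pays for $\log m$ searches of any single family.

| Booster | Equal weights, unit costs | General weights and costs |
|---|---|---|
| MDeepBoost (lower bound) | $\dfrac{p\log m}{\rho^2}$ | $\dfrac{\log m}{\rho^2}\sum_k\kappa_k$ |
| Best deterministic | $\Big(\dfrac1{\rho^2}+\dfrac p\rho\Big)\log m$ | see Corollary 6 |
| Best randomized | $\dfrac{\log m}{\rho^2}$ | $\dfrac{\log m}{\rho^2}\Big(\sum_k w_k\sqrt{\kappa_k}\Big)^2$ |

The last row says that the mixture-weighted average of the learning bound also governs computation. Its proof extends known techniques. The middle row is the main technical contribution. With equal weights and costs, determinism is free as long as $p\le 1/\rho$, and beyond that point it has an unavoidable price. The deterministic guarantees that we know of are no better than $p\rho^{-2}\log m$ calls.

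The closest earlier lower bound is that of Woodworth and Srebro [2016], who showed that deterministic minimization of an average of $p$ Lipschitz convex functions on a Euclidean ball needs $\Omega(p/\epsilon)$ queries. We borrow their division of the queries into phases, but need a different construction to obtain the factor $\log m$. Our algorithm also applies to their problem, where it uses an optimal $O(\epsilon^{-2}+p/\epsilon)$ subgradients (Appendix F). Appendix G discusses other related work.

## 2 Boosting with several base learners

Fix a sample $S=((x_1,y_1),\dots,(x_m,y_m))$ with distinct points and labels in $\mathcal Y=\{1,\dots,c\}$, where $m\ge3$ and $2\le c\le m$. Let $\mathcal I=\{(i,y):y\ne y_i\}$. The margin vector of $h\colon\mathcal X\times\mathcal Y\to\mathbb R$ is $\mathsf h\in\mathbb R^{\mathcal I}$, with $\mathsf h(i,y)=h(x_i,y_i)-h(x_i,y)$. We write $\rho_S(h)$ for its smallest entry, and say that $h$ *fits* $S$ if $\rho_S(h)>0$.

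An *instance* consists of finite ordered families $H_1,\dots,H_p$ of functions with values in $[0,1]$. A *call* $(k,D)$, where $D$ is a distribution over $\mathcal I$, costs $\kappa_k\ge1$. It returns the first $h\in H_k$ maximizing the edge $\langle D,\mathsf h\rangle$. This is the search that MDeepBoostSum performs in each family. A *booster* makes calls adaptively and outputs a linear combination of the hypotheses returned. All other computation is free.

An ensemble has *profile* $w$ if it equals $\sum_kw_kf_k$ with $f_k\in\operatorname{conv}(H_k)$. Fix positive weights $w_k$ summing to one, and write $w(G)=\sum_{k\in G}w_k$. The *margin* $\rho^*$ of an instance is the largest $\rho_S(f)$ among ensembles with profile $w$. The booster knows $S$, the weights and the costs.

For a budget $K$, we define two thresholds.

- $\rho_{\rm det}$ is the infimum of the $\rho$ for which some deterministic booster of cost at most $K$ fits $S$ on every instance with $\rho^*\ge\rho$.
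- $\rho_{\rm rand}$ is defined in the same way for randomized boosters of expected cost at most $K$ and success probability at least $1/2$.

Our bounds are expressed through the normalized costs $\theta_k=\kappa_k\log m/K$. For a nonempty $G\subseteq[p]$, let $\xi(G)=\min_{k\in G}\theta_k/w_k$ and $\delta(G)=\min\{w(G),\,\xi(G)w(G)^2\}$. Define

$$
\Gamma=\sum_{k=1}^p w_k\min\{1,\sqrt{\theta_k}\},\qquad
\Delta_-=\max_{\mathcal G}\sum_{G\in\mathcal G}\delta(G),\qquad
\Delta_+=\min_{J\subseteq[p]}\Big\{w(J^c)+\Big(\sum_{k\in J}\sqrt{w_k\theta_k}\Big)^2\Big\},
$$

where $\mathcal G$ ranges over collections of disjoint nonempty subsets of $[p]$.

The lower bounds assume that, for a universal constant $m_0$,

$$
m\ge m_0,\qquad p\le m,\qquad 1\le K\le m^{1/4}. \tag{1}
$$

The upper bounds do not need (1).

## 3 Lower bounds

### 3.1 Randomized boosters

The first bound concerns the composition of the ensemble, so it holds however the hypotheses are found.

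**Theorem 1.** *Assume (1). Let $\gamma_1,\dots,\gamma_p\in[0,\frac12]$ satisfy $\sum_kw_k\gamma_k\ge1/m$. There is an instance with $\rho^*\ge\frac12\sum_kw_k\gamma_k$, whose hypotheses vote for one label at each point, with the following property. No linear combination using $n_k$ members of each $H_k$ fits $S$ if*

$$
\sum_kn_k\le\sqrt m\qquad\text{and}\qquad\sum_kn_k\gamma_k^2\le\tfrac3{16}\log m. \tag{2}
$$

*In particular, there is an instance with $\rho^*\ge\Gamma/10$ on which every booster of expected cost at most $K$ fits $S$ with probability at most $1/4$.*

The proof is in Appendix A. When the costs are non-decreasing, the last statement also holds for nested families: replace $H_k$ by $H_1\cup\dots\cup H_k$.

The theorem also gives the first row of the table. Take $\gamma_k=2\rho$ for all $k$, with $\rho\le1/4$ and $\rho^{-2}\log m\le\sqrt m$. Fitting $S$ then requires more than $\frac3{64}\rho^{-2}\log m$ hypotheses. MDeepBoost adds at most one per round and pays $\sum_k\kappa_k$ for the round, whatever its surrogate loss and penalties.

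### 3.2 Deterministic boosters

**Theorem 2.** *Assume (1). For every deterministic booster of cost at most $K$, there is an instance with $\rho^*\ge\Delta_-/320$ on which it does not fit $S$. The hypotheses of this instance output probability vectors over the labels.*

The proof is in Appendix B. With equal weights and unit costs, $\Delta_-\ge\min\{1,p\log m/K\}$, which gives the term $(p/\rho)\log m$.

The adversary in the proof keeps a set of unresolved examples. On these, each family that is called appears useless, and the margin is carried by the families not being called. After a constant fraction of the weight has been searched, the margin must be handed to other families. We show that one handover can be paid for by giving up only an $O(\rho)$ fraction of the unresolved examples. The set therefore survives $\Omega(\rho^{-1}\log m)$ handovers.

## 4 Matching algorithms

### 4.1 Sampling the families

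Theorem 1 is matched by exponential weights, with family $k$ sampled at a rate proportional to $w_k/\sqrt{\kappa_k}$.

**Theorem 3.** *There is a randomized booster of expected cost at most $K$ whose output $g$ satisfies $\mathrm E[(\rho^*-\rho_S(g))_+]\le3\Gamma$ on every instance. The coefficients of $g$ are non-negative, and their expected sum over $H_k$ is at most $w_k$.*

The algorithm and its analysis are in Appendix C.

### 4.2 Balancing the distributions

Suppose that family $k$ may be called $T_k\ge1$ times. Let

$$
a_k=\frac{w_k}{T_k},\qquad A=\sum_k\frac{w_k}{T_k},\qquad Q=\sum_k\frac{w_k^2}{T_k},\qquad N=\sum_kT_k,\qquad \ell=\log(mc).
$$

The order of the calls is fixed in advance. Sort the pairs $(k,j)$, $1\le j\le T_k$, by $j/T_k$, and let $k_1,\dots,k_N$ be their first components.

The margin assumption constrains the edges of the families only under a *common* distribution. A fixed order is dangerous because each family may see distributions that are systematically bad for it. We therefore steer the distributions so that all families see nearly the same one on average.

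Let $\psi_{k,t}=a_{k_t}(1_{k_t=k}-w_k)$, $r_k=a_k+w_kA$, and $\eta=\min\{\frac1{8A},\frac13\sqrt{\ell/Q}\}$. Given past distributions $D_s$ and vectors $z_s$, define $E_{k,t}(D)=\sum_{s\le t}\psi_{k,s}(D_s-D)$ and

$$
P_t(D)=\sum_{s\le t}a_{k_s}\langle D,z_s\rangle+\frac1\eta\sum_iD(i)\log D(i)-\sum_k\sum_i\sqrt{E_{k,t}(D)(i)^2+r_k^2D(i)^2}. \tag{3}
$$

The first two terms are those of exponential weights. The third records the imbalance between the families. It is concave, but the entropy keeps $P_t$ strongly convex.

Figure 1 gives the algorithm for a general convex loss $\mathcal L$ of the margin vector.

```
BalancedBoost(S, w, T, L)
1  for t ← 1 to N do
2      D_t ← argmin of P_{t-1}(D) over distributions D on I ∪ {0}
3      h_t ← result of the call (k_t, D_t conditioned on I)
4      v_t ← argmin of L(v) + <D_t, v> over v in [-1,1]^I
5      z_t ← (margin vector of h_t − v_t) / 2
6  return g = Σ_t a_{k_t} h_t
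```

*Figure 1: The BalancedBoost algorithm. Vectors indexed by $\mathcal I$ are extended by zero to the extra index $0$.*

**Theorem 4.** *Let $\mathcal L\colon\mathbb R^{\mathcal I}\to\mathbb R$ be convex, non-increasing in each coordinate, and $1$-Lipschitz for $\|\cdot\|_\infty$. BalancedBoost makes $T_k$ calls to $H_k$ and returns an ensemble $g$ with profile $w$ such that, for every $f$ with profile $w$,*

$$
\mathcal L(\mathsf g)\le\mathcal L(\mathsf f)+12\sqrt{\ell\sum_k\frac{w_k^2}{T_k}}+20\,\ell\sum_k\frac{w_k}{T_k}.
$$

*After rescaling, the same holds for positive weights with any sum.*

The proof is in Appendix D. Since $g$ and $f$ have the same profile, they have the same complexity term in the deep boosting bound and the same penalty in the deep boosting objectives.

Up to a constant factor, the conditions on $\mathcal L$ hold for the empirical term of $F_{\rm compsum}$ with the logistic loss, and for that of $F_{\max}$ with a Lipschitz convex surrogate. They also hold for the logarithm of the empirical term of $F_{\rm sum}$ with the exponential loss. For a fixed profile, Theorem 4 is thus a finite-time guarantee for these objectives. This includes $F_{\max}$, which the convergence theorem of Kuznetsov et al. [2014] does not cover.

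Taking $\mathcal L(v)=-\min_iv(i)$ and choosing the $T_k$ according to the costs gives the following.

**Corollary 5.** *There is a deterministic booster of cost at most $K$ whose output has non-negative coefficients, has weight at most $w_k$ on $H_k$, and satisfies $\rho_S(g)\ge\rho^*-34\Gamma-162\Delta_+$.*

### 4.3 Optimal costs

**Corollary 6.** *Under (1),*

$$
\frac\Gamma{10}\le\rho_{\rm rand}\le6\Gamma,\qquad\qquad
\max\Big\{\frac\Gamma{10},\frac{\Delta_-}{320}\Big\}\le\rho_{\rm det}\le34\Gamma+162\Delta_+,
$$

*and $\Delta_+=O(\Delta_-\log(e/\Delta_-))$. The bounds on $\rho_{\rm det}$ agree up to a universal constant if $\kappa_k/w_k$ does not depend on $k$. They also agree if $w_k\ge\Gamma$ for all $k$, and then $\rho_{\rm det}=\Theta(\rho_{\rm rand})$.*

*In particular, let $w_k=1/p$, $\kappa_k=1$, $0<\rho\le1/320$, $m\ge m_0$, and $(\rho^{-2}+p/\rho)\log m\le m^{1/4}$. The number of calls needed to fit $S$ on all instances of margin at least $\rho$ is $\Theta(\rho^{-2}\log m)$ for randomized boosters and $\Theta((\rho^{-2}+p/\rho)\log m)$ for deterministic ones.*

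The proof is in Appendix E. As an example, take a shallow family of cost $1$ and a deep family of cost $\epsilon^{-2}$ and weight $\epsilon$, with $\rho\le\epsilon\le1/2$. Corollary 5 reaches margin $\rho/2$ at cost $O(\rho^{-2}\log m)$, the same order as for the shallow family alone. In the range of Section 3.1, the worst-case cost of MDeepBoost is larger by a factor $\Omega(\epsilon^{-2})$.

## 5 Conclusion

In the range (1), the worst-case search cost of randomized deep boosting is governed by a mixture-weighted average, as its learning bound is. Deterministic boosters pay an additional term, which matters only when some weights are smaller than the margin.

For arbitrary weights and costs, our deterministic bounds still differ by one logarithmic factor. Our algorithms take the profile as input. Our lower bounds use specially constructed families, so specific families such as low-dimensional trees may admit cheaper boosting.

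## References

- N. Alon, A. Gonen, E. Hazan, and S. Moran. Boosting simple learners. *STOC*, 2021.
- A. Beck, E. Pauwels, and S. Sabach. The cyclic block conditional gradient method for convex optimization problems. *SIAM J. Optim.*, 2015.
- J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.
- C. Cortes, M. Mohri, and U. Syed. Deep boosting. *ICML*, 2014.
- A. da Cunha, K. G. Larsen, and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the γ-VC dimension. arXiv:2610.10383, 2026.
- C. Dubout and F. Fleuret. Adaptive sampling for large scale boosting. *JMLR*, 2014.
- Y. Freund. Boosting a weak learning algorithm by majority. *Inf. Comput.*, 1995.
- Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games Econ. Behav.*, 1999.
- M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- A. Grønlund, K. G. Larsen, and A. Mathiasen. Optimal minimal margin maximization with boosting. *ICML*, 2019.
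- P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 2015.
- C. Koch, C. Strassle, and L.-Y. Tan. Fast decision tree learning solves hard coding-theoretic problems. arXiv:2409.13096, 2024.
- V. Kuznetsov, M. Mohri, and U. Syed. Multi-class deep boosting. *NIPS*, 2014.
- S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher. Block-coordinate Frank–Wolfe optimization for structural SVMs. *ICML*, 2013.
- G. Lan, S. Lee, and Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. *Math. Program.*, 2020.
- N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- H. Lu and R. Mazumder. Randomized gradient boosting machine. *SIAM J. Optim.*, 2020.
- A. Nedić and D. Bertsekas. Incremental subgradient methods for nondifferentiable optimization. *SIAM J. Optim.*, 2001.
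- A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- J. Sherman. Area-convexity, ℓ∞ regularization, and undirected multicommodity flow. *STOC*, 2017.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

## A Proof of Theorem 1

We extend the random constructions of Freund [1995] and Klein and Young [2015] to families with different biases. Arbitrary coefficients are handled by sample compression [Littlestone and Warmuth, 1986].

Both lower bounds use the following hypotheses. Fix a label $\bar y_i\ne y_i$ for each $i$. For $z\in[-1,1]^m$, let $h[z]$ assign at $x_i$ the score $(1+z(i))/2$ to $y_i$, the score $(1-z(i))/2$ to $\bar y_i$, and zero to the other labels. Outside the sample it votes for label $1$. The map $z\mapsto h[z]$ is affine. The margin at $(i,\bar y_i)$ is $z(i)$, and $\rho_S(h[z])=\min_iz(i)$.

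*Proof.* Let $H_k$ consist of $n=m^3$ hypotheses $h[z]$. All entries of all these vectors are independent signs, with mean $\gamma_k$ in family $k$.

**The margin.** Give weight $w_k/n$ to each member of $H_k$, and let $s=\frac12\sum_kw_k\gamma_k\ge\frac1{2m}$. By Hoeffding's inequality, this ensemble has margin below $s$ at a given example with probability at most $e^{-ns^2/2}\le e^{-m/8}$. Hence $\rho^*\ge s$ with probability at least $1-me^{-m/8}$.

**A fixed combination.** Fix a set $V$ of indices of hypotheses satisfying (2). Their signs at example $i$ form a vector $Z_i\in\{\pm1\}^V$. The $Z_i$ are independent with a common law $\mu$.

For any $\alpha\in\mathbb R^V$, the set $\{z:\langle\alpha,z\rangle\le0\}$ contains $z$ or $-z$ for each $z$. Also, $\sum_z\max\{\mu(z),\mu(-z)\}\le2$. Thus, by the Cauchy–Schwarz inequality,

$$
\Pr[\langle\alpha,Z_i\rangle\le0]\ge\frac12\sum_z\min\{\mu(z),\mu(-z)\}\ge\frac14\Big(\sum_z\sqrt{\mu(z)\mu(-z)}\Big)^2=\frac14\prod_k(1-\gamma_k^2)^{n_k}.
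$$

Since $1-x\ge e^{-4x/3}$ on $[0,1/4]$, condition (2) makes this at least $m^{-1/4}/4$.

**All combinations.** If a combination supported on $V$ fits $S$, the system $\langle\alpha,Z_i\rangle\ge1$, $i\in[m]$, is feasible. By the KKT conditions and Carathéodory's theorem for cones, its minimum-norm solution is also the minimum-norm solution of a subsystem of at most $|V|\le\sqrt m$ inequalities.

For a fixed subsystem, that solution is independent of the other examples, of which there are at least $m/2$. It satisfies all their inequalities with probability at most $\exp(-m^{3/4}/8)$. There are at most $(m+1)^{\sqrt m}$ subsystems and $(m^4+1)^{\sqrt m}$ sets $V$. The union bound tends to zero, so the required instance exists for $m\ge m_0$.

**The cost.** Take $\gamma_k=\frac15\min\{1,\sqrt{\theta_k}\}$. Then $\sum_kw_k\gamma_k=\Gamma/5\ge m^{-1/8}/5\ge1/m$. By Markov's inequality, the booster spends at most $4K$ with probability at least $3/4$. In that event it obtains at most $4K\le\sqrt m$ hypotheses, and

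$$
\sum_kn_k\gamma_k^2\le\frac{\log m}{25K}\sum_kn_k\kappa_k\le\frac4{25}\log m .
$$

Thus (2) holds and the output does not fit $S$. □

## B Proof of Theorem 2

The division into phases follows Woodworth and Srebro [2016]. Rounding to a vertex while preserving linear constraints is an idea of Beck and Fiala [1981].

*Proof.* Fix a collection $\mathcal G$ attaining $\Delta_-$. Call a group $G\in\mathcal G$ *heavy* if some $k\in G$ has $w_k>w(G)/4$, and *light* otherwise. For such a $k$ we have $\theta_k\ge\xi(G)w(G)/4$, so

$$
w_k\min\{1,\sqrt{\theta_k}\}\ge w_k\min\{1,\theta_k\}\ge\delta(G)/16.
$$

If the heavy groups contribute at least half of $\Delta_-$, then $\Gamma\ge\Delta_-/32$ and Theorem 1 gives the result. We may therefore assume that the light groups contribute at least half.

Every family outside the light groups is $\{h[0]\}$. We build the other families while running the booster, which we stop before any call that would exceed the budget. It makes at most $K$ calls, whose normalized costs sum to at most $\log m$.

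For a call with distribution $D$, the edge of $h[z]$ is $\langle u,z\rangle$ plus a constant, where $u\in\mathbb R^m$ and the constant depend only on $D$. We call $u$ the *vector of the call*.

**Phases.** For a light group $G$, put

$$
W=w(G),\qquad q=\tfrac1{32}\min\{1,\xi(G)W\},\qquad\rho_G=qW/2=\delta(G)/64 .
$$

Divide the calls to families of $G$ into phases $0,1,\dots$. A phase is completed right after the call that brings the total weight of the distinct families called in it to at least $W/4$. Let $C_j$ be the set of families called in phase $j$. Since $G$ is light, $w(C_j)<W/2$. Let $L$ be the index of the last phase, which is not completed and may be empty.

The calls of a completed phase have total normalized cost at least $\xi(G)W/4\ge8q$. Taking the sum and the product over all completed phases of all light groups gives

$$
\sum q\le\tfrac18\log m,\qquad\prod(1-q)\ge e^{-2\sum q}\ge m^{-1/4}. \tag{4}
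$$

**Unresolved examples.** Each light group has its own sequence $\mathbf 1=s_0\ge s_1\ge\dots\ge s_L\ge0$ in $\mathbb R^m$, where $s_j$ is current during phase $j$. Let $U$ be the set of indices at which the current vectors of all light groups equal $1$.

When phase $j$ of $G$ is completed, choose $s_{j+1}$ to be a vertex of the polytope

$$
\{s:\ 0\le s\le s_j,\ \ \langle u,s\rangle=(1-q)\langle u,s_j\rangle\text{ for all }u\in\mathcal U\}, \tag{5}
$$

where $\mathcal U$ consists of the indicator of $U$ and the vectors of all calls made so far. The polytope is nonempty because it contains $(1-q)s_j$.

There are at most $K+1$ equations, so a vertex has at most $K+1$ coordinates strictly between their bounds. The new set $U$ therefore has at least $(1-q)|U|-(K+1)$ elements. At most $K$ phases are completed in total. By (4), at the end

$$
|U|\ge m^{3/4}-K(K+1)\ge m^{3/4}-2\sqrt m>0.
$$

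**Hypotheses.** For $k\in G$, define

$$
b_{k,j}=\frac{\rho_G\,1_{k\notin C_j}}{w(G\setminus C_j)}\quad(j\le L),\qquad
d_{k,j}=\frac{b_{k,j}-(1-q)b_{k,j+1}}q\quad(j<L),
$$

$$
z_{k,j}=\sum_{l<j}d_{k,l}(s_l-s_{l+1})+b_{k,j}s_j\quad(j\le L).
$$

We have $b_{k,j}\in[0,q]$, hence $d_{k,j}\in[-1,1]$. Each coordinate of $z_{k,j}$ is a convex combination of these numbers, so $z_{k,j}\in[-1,1]^m$. Substituting $b_{k,j}=qd_{k,j}+(1-q)b_{k,j+1}$ gives

$$
z_{k,j+1}-z_{k,j}=(b_{k,j+1}-d_{k,j})\big(s_{j+1}-(1-q)s_j\big). \tag{6}
$$

The family $H_k$ lists $h[z_{k,j}]$ for the phases $j$ with $k\in C_j$, in increasing order of $j$, followed by $h[z_{k,L}]$.

**Answers.** When $k$ is called in phase $j$, we know that $b_{k,j}=0$, and all earlier phases are completed. Thus $z_{k,j}$ is already determined. We return the first maximizer among the $h[z_{k,l}]$ with $l\le j$ and $k\in C_l$.

Let $u$ be the vector of this call. It belongs to $\mathcal U$ when $s_{l+1}$ is chosen, for every $l\ge j$. By (5) and (6), $\langle u,z_{k,l}\rangle=\langle u,z_{k,j}\rangle$ for all $l\ge j$. The answer is therefore also the first maximizer in the final family $H_k$. Since the booster is deterministic, its run on the final instance is the one we have simulated.

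**The output and the margin.** A hypothesis $h[z_{k,j}]$ that was returned has $b_{k,j}=0$. At an index $i$ in the final set $U$, all $s_l(i)$ equal $1$, so $z_{k,j}(i)=0$. Every returned hypothesis, including $h[0]$, thus has margin zero at $(i,\bar y_i)$. No combination of them fits $S$.

On the other hand, $\sum_{k\in G}w_kb_{k,j}=\rho_G$ for all $j$, and hence $\sum_{k\in G}w_kd_{k,j}=\rho_G$. By telescoping, $\sum_{k\in G}w_kz_{k,L}=\rho_G\mathbf 1$. Giving weight $w_k$ to the last member of each family yields

$$
\rho^*\ge\sum_{G\text{ light}}\rho_G\ge\Delta_-/128. \qquad\square
$$

## C Proof of Theorem 3

The algorithm is stochastic mirror descent [Nemirovski et al., 2009] applied to the boosting game [Freund and Schapire, 1999]. It uses the square-root allocation of multilevel Monte Carlo [Giles, 2008].

*Proof.* Let $J=\{k:\theta_k\le1\}$. If $J$ is empty, then $\Gamma=1$ and we output $0$. Otherwise put, for $k\in J$,

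$$
\sigma=\sum_{j\in J}w_j\sqrt{\theta_j},\qquad t_k=\frac{w_k\log m}{\sigma\sqrt{\theta_k}},\qquad a_k=\frac{w_k}{t_k},\qquad Q=\sum_{j\in J}\frac{w_j^2}{t_j}=\frac{\sigma^2}{\log m}.
$$

Run $N=\lceil\sum_kt_k\rceil$ steps with $\eta=2\sqrt{\log m/Q}$. At step $t$, set $D_t\propto\exp(-\eta\sum_{s<t}a_{k_s}\mathsf h_s)$. Draw $k_t=k$ with probability $t_k/N$, and let $h_t$ be the result of the call $(k_t,D_t)$. With the remaining probability make no call, and read $a_{k_t}$ as $0$. Output $g=\sum_ta_{k_t}h_t$. The expected cost is $\sum_kt_k\kappa_k=K$, and the expected weight on $H_k$ is $w_k$ for $k\in J$.

The exponential weights inequality and $|\mathcal I|\le m^2$ give

$$
\rho_S(g)\ge\sum_ta_{k_t}\langle D_t,\mathsf h_t\rangle-\frac{2\log m}\eta-\frac\eta2\sum_ta_{k_t}^2 .
$$

The two subtracted terms have total expectation $2\sigma$.

Let $\sum_kw_kf_k$ attain $\rho^*$, and let $X_t=a_{k_t}\langle D_t,\mathsf f_{k_t}\rangle$. Since $h_t$ maximizes the edge, the first sum is at least $\sum_tX_t$. Given the past, $X_t$ has mean at least $(\rho^*-w(J^c))/N$ and second moment at most $Q/N$. The sum of the conditionally centered $X_t$ therefore has expected absolute value at most $\sqrt Q\le\sigma$. Hence

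$$
\mathrm E[(\rho^*-\rho_S(g))_+]\le w(J^c)+3\sigma\le3\Gamma. \qquad\square
$$

## D Proofs of Theorem 4 and Corollary 5

Let $\bar D_k$ be the average of the $D_t$ with $k_t=k$, and let $\bar D=\sum_kw_k\bar D_k=\sum_ta_{k_t}D_t$. The following lemma is a regret bound that also pays for the imbalance

$$
B=\sum_kw_k\|\bar D_k-\bar D\|_1 .
$$

**Lemma 7.** *Let the weights sum to one, and let $D_t$ minimize $P_{t-1}$ over the distributions on a set of at most $mc$ indices. For any vectors $z_t$ with $\|z_t\|_\infty\le1$, which may depend on $D_1,\dots,D_t$,*

$$
\sum_ta_{k_t}\langle D_t,z_t\rangle+B\le\min_i\sum_ta_{k_t}z_t(i)+\varepsilon,\qquad\text{where }\varepsilon=6\sqrt{Q\ell}+10A\ell .
$$

*Proof.* **The schedule.** Let $\phi_{k,t}=\sum_{s\le t}\psi_{k,s}$. Let $\tau$ be the sorting key of the $t$th pair, and $n_k$ the number of calls to $H_k$ among the first $t$. Then $n_k/T_k\le\tau\le(n_k+1)/T_k$. Hence $a_kn_k\in[w_k\tau-a_k,\,w_k\tau]$ and $\sum_ja_jn_j\in[\tau-A,\,\tau]$. It follows that

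$$
|\phi_{k,t}|=\Big|a_kn_k-w_k\sum_ja_jn_j\Big|\le r_k .
$$

Also $\phi_{k,0}=\phi_{k,N}=0$ and $\sum_kr_k=2A$.

**Convexity.** As a function of $x=D(i)>0$, a square root in (3) has the form $\chi(x)=\|(\beta,0)+x(-\phi_{k,t},r_k)\|_2$ for a constant $\beta$. Therefore

$$
\chi''(x)\le\frac{\phi_{k,t}^2+r_k^2}{\chi(x)}\le\frac{2r_k}x .
$$

The sum over $k$ is at most $4A/x\le1/(2\eta x)$. Thus $P_t(D)-\frac1{2\eta}\sum_iD(i)\log D(i)$ is convex. Negative entropy is $1$-strongly convex for $\|\cdot\|_1$ on the simplex, so

$$
P_{t-1}(D)\ge\min P_{t-1}+\frac1{4\eta}\|D-D_t\|_1^2 . \tag{7}
$$

**One step.** Write $a=a_{k_t}$ and $x=\|D-D_t\|_1$. We have $E_{k,t}(D)-E_{k,t-1}(D)=\psi_{k,t}(D_t-D)$ and $\sum_k|\psi_{k,t}|\le2a$. The sum of square roots in (3) therefore changes by at most $2ax$. Moreover, $\langle D,z_t\rangle\ge\langle D_t,z_t\rangle-x$. By (7),

$$
P_t(D)\ge\min P_{t-1}+a\langle D_t,z_t\rangle+\frac{x^2}{4\eta}-3ax\ge\min P_{t-1}+a\langle D_t,z_t\rangle-9\eta a^2 .
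$$

Minimizing over $D$ and summing over $t$ gives

$$
\min P_N\ge\min P_0+\sum_ta_{k_t}\langle D_t,z_t\rangle-9\eta Q . \tag{8}
$$

**The endpoints.** We have $\min P_0\ge-\ell/\eta-2A$. Since $\phi_{k,N}=0$, we have $E_{k,N}(D)=w_k(\bar D_k-\bar D)$ for every $D$. Evaluating $P_N$ at point masses gives

$$
\min P_N\le\min_i\sum_ta_{k_t}z_t(i)-B .
$$

Together with (8), this proves the claim with $\ell/\eta+2A+9\eta Q$ in place of $\varepsilon$. That quantity is at most $\varepsilon$, because $\ell/\eta\le8A\ell+3\sqrt{Q\ell}$, $9\eta Q\le3\sqrt{Q\ell}$, and $\ell\ge1$. □

The entropy has unbounded slope at zero, so $D_t$ has full support and the call in Figure 1 is well defined.

*Proof of Theorem 4.* Let $f=\sum_kw_kf_k$ and $\bar v=\sum_ta_{k_t}v_t$. Since each $h_t$ maximizes the edge in its family,

$$
\sum_ta_{k_t}\langle D_t,\mathsf h_t\rangle\ge\sum_kw_k\langle\bar D_k,\mathsf f_k\rangle\ge\langle\bar D,\mathsf f\rangle-B .
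$$

The choice of $v_t$ gives $\langle D_t,\mathsf f-v_t\rangle\ge\mathcal L(v_t)-\mathcal L(\mathsf f)$. By the convexity of $\mathcal L$,

$$
2\sum_ta_{k_t}\langle D_t,z_t\rangle+B\ge\mathcal L(\bar v)-\mathcal L(\mathsf f).
$$

Let $x=\max_i(\bar v-\mathsf g)(i)$, which is non-negative because of the extra index. The minimum in Lemma 7 equals $-x/2$. Since $B\ge0$, the lemma gives $\mathcal L(\bar v)-\mathcal L(\mathsf f)\le-x+2\varepsilon$. As $\mathsf g\ge\bar v-x\mathbf 1$, monotonicity and the Lipschitz property yield

$$
\mathcal L(\mathsf g)\le\mathcal L(\bar v)+x\le\mathcal L(\mathsf f)+2\varepsilon .
$$

If the weights sum to $\omega\ne1$, run the algorithm with $w/\omega$ and the loss $v\mapsto\mathcal L(\omega v)/\omega$, and multiply its output by $\omega$. The bound is homogeneous in $w$. □

*Proof of Corollary 5.* Let $J_0$ attain $\Delta_+$, and let $J=\{k\in J_0:\theta_k\le1\}$. Put $\sigma=\sum_{k\in J}w_k\sqrt{\theta_k}$ and $\nu=\sum_{k\in J}\sqrt{w_k\theta_k}$. For $k\in J$, define

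$$
t_k=\frac{\log m}2\Big(\frac{w_k}{\sigma\sqrt{\theta_k}}+\frac{\sqrt{w_k}}{\nu\sqrt{\theta_k}}\Big).
$$

Then

$$
\sum_{k\in J}\kappa_kt_k=K,\qquad\sum_{k\in J}\frac{w_k^2}{t_k}\le\frac{2\sigma^2}{\log m},\qquad\sum_{k\in J}\frac{w_k}{t_k}\le\frac{2\nu^2}{\log m}.
$$

Discard the families outside $J$ and those with $t_k<1$. The latter have total weight at most $\sum_kw_k/t_k\le2\nu^2$. Discarding families lowers the margin by at most their weight. If none remains, output $0$.

Otherwise, apply Theorem 4 to the remaining families, with $\mathcal L(v)=-\min_iv(i)$ and $T_k=\lfloor t_k\rfloor\ge t_k/2$. Since $\ell\le2\log m$, its error is at most $34\sigma+160\nu^2$. In either case the total loss of margin is at most

$$
w(\{k:\theta_k>1\})+34\sigma+w(J_0^c)+162\nu^2\le34\Gamma+162\Delta_+ . \qquad\square
$$

## E Proof of Corollary 6

The displayed bounds follow from Theorems 1 and 2, from Theorem 3 with Markov's inequality, and from Corollary 5.

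**Comparison of $\Delta_+$ and $\Delta_-$.** Let $\lambda=\Delta_-\in(0,1]$, $\xi_k=\theta_k/w_k$, and $n=\lceil\log_2(2/\lambda^2)\rceil$. Consider the nonempty bands $G_j=\{k:2^j\lambda\le\xi_k<2^{j+1}\lambda\}$ for $0\le j<n$.

The set $\{k:\xi_k\ge2^n\lambda\}$ has weight at most $\lambda$. Otherwise its $\delta$ would exceed $\lambda$, since $2^n\lambda\ge2/\lambda$. The bands with $\delta(G_j)=w(G_j)$ also have total weight at most $\lambda$. Let $J$ be what is left after removing all these families.

Each remaining band satisfies

$$
\sum_{k\in G_j}\sqrt{w_k\theta_k}=\sum_{k\in G_j}w_k\sqrt{\xi_k}\le\sqrt{2\delta(G_j)} .
$$

By the Cauchy–Schwarz inequality, these bands contribute at most $\sqrt{2n\lambda}$ in total. The families with $\xi_k<\lambda$ contribute at most $\sqrt\lambda$. Hence $\Delta_+\le2\lambda+(\sqrt\lambda+\sqrt{2n\lambda})^2\le4(n+1)\lambda$.

**The tight cases.** If $\xi_k=\xi$ for all $k$, then $\Delta_+\le\min\{1,\xi\}=\delta([p])\le\Delta_-$. If all $w_k\ge\Gamma$, take $J=\{k:\theta_k\le1\}$. Then $w(J^c)\le\Gamma$ and $\sum_{k\in J}\sqrt{w_k\theta_k}\le\Gamma^{-1/2}\sum_{k\in J}w_k\sqrt{\theta_k}\le\sqrt\Gamma$, so $\Delta_+\le2\Gamma$.

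**Equal weights and unit costs.** Here $\Gamma=\min\{1,\sqrt{\log m/K}\}$ and $\xi=p\log m/K$. Theorem 1 with $K=\log m/(100\rho^2)$ and Theorem 2 with $K=p\log m/(320\rho)$ give the lower bounds. Both budgets satisfy (1). Theorem 3 and Corollary 5 give the upper bounds. □

## F Finite sums in Euclidean space

**Proposition 8.** *Let $f_1,\dots,f_p$ be convex and $1$-Lipschitz on the Euclidean unit ball, with an oracle returning subgradients of norm at most $1$. Let $F=\frac1p\sum_kf_k$, and let $N$ be a multiple of $p$. A deterministic method using $N$ subgradients of individual functions finds $\bar x$ with $F(\bar x)-\min F\le10/\sqrt N+6p/N$.*

*Proof.* Take $w_k=1/p$ and $T_k=N/p$, so that $A=p/N$ and $Q=1/N$. Let $\eta=\min\{N/(8p),\sqrt N\}$. With $E_{k,t}(x)=\sum_{s\le t}\psi_{k,s}(x_s-x)$, replace (3) by

$$
P_t(x)=\frac1N\sum_{s\le t}\langle x,z_s\rangle+\frac{\|x\|^2}{2\eta}-\sum_k\sqrt{\|E_{k,t}(x)\|^2+r_k^2}.
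$$

Let $x_t$ minimize $P_{t-1}$ over the ball, and let $z_t$ be the subgradient of $f_{k_t}$ returned at $x_t$.

The Hessian of the $k$th square root has norm at most $\phi_{k,t}^2/r_k\le r_k$. Thus $P_t$ is $\frac1{2\eta}$-strongly convex, and (7) and (8) hold with the Euclidean norm. Define the averages $\bar x_k$ and $\bar x$ as before. We have $\min P_0=-2A$, and evaluating $P_N$ at a minimizer $x^*$ of $F$ gives

$$
\frac1N\sum_t\langle x_t-x^*,z_t\rangle+\frac1p\sum_k\|\bar x_k-\bar x\|\le\frac1{2\eta}+2A+9\eta Q\le\frac{10}{\sqrt N}+\frac{6p}N .
$$

By convexity, the first term is at least $\frac1p\sum_kf_k(\bar x_k)-F(x^*)$. By the Lipschitz property, the left-hand side is then at least $F(\bar x)-F(x^*)$. □

In sufficiently high dimension, both terms of the resulting $O(\epsilon^{-2}+p/\epsilon)$ bound are necessary for deterministic methods. The first is necessary by Nemirovski and Yudin [1983], and the second by Woodworth and Srebro [2016]. The $O(p/\epsilon)$ upper bound of the latter authors uses proximal oracles. We are not aware of an earlier deterministic method attaining the optimal rate with subgradients alone.

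## G Relationship with other algorithms

For $p=1$, Theorems 1 and 3 recover the known order $\rho^{-2}\log m$. Grønlund et al. [2019] give a finer analysis of that case. Alon et al. [2021] show that simple base classes allow fewer calls when the aggregation rule need not be linear, and da Cunha et al. [2026] study the expressive power of such classes. Those settings lie outside the scope of our lower bounds.

Sampling groups of base hypotheses to speed up boosting was studied by Dubout and Fleuret [2014] and Lu and Mazumder [2020]. It is closely related to block-coordinate Frank–Wolfe [Lacoste-Julien et al., 2013]. Theorem 3 belongs to this line of work, and its role here is to show that Theorem 1 is sharp.

The standard deterministic counterparts are the incremental subgradient method [Nedić and Bertsekas, 2001] and cyclic block conditional gradient [Beck et al., 2015]. Their worst-case guarantees for a pass over the components are no better than those of one full step.

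Two earlier ideas influenced the potential (3). Communication sliding [Lan et al., 2020] enforces agreement between the average iterates of different components, but spends order $\epsilon^{-2}$ subgradients on each component. Area convexity [Sherman, 2017] uses the curvature of the entropy to absorb a coupling between a simplex and a box. In BalancedBoost all families share a single sequence of distributions, so with equal weights the $\rho^{-2}$ term is paid once rather than $p$ times.
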